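# A SHORT PROOF OF THE ERROR BOUND FOR INVARIANT DENSITY ESTIMATION WITH THE SYMMETRIZED EULER SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an elliptic diffusion with smooth coefficients, obliquely reflected in a smooth bounded domain, Cattiaux, León and Prieur (2017) bounded the quadratic error of a kernel estimator of the invariant density computed from the symmetrized Euler scheme. We give a short proof of both of their bounds, with better exponents, from the Poisson equation and one occupation estimate. The kernel window is required to lie in the domain. This condition is used only for the deterministic smoothing bias, and it is implicit in the original proof.

## 1. Introduction and main results

Consider a bounded connected open set $D\subset\mathbb R^d$ with $C^\infty$ boundary and inward unit normal $\mathbf n$. The matrix field $\sigma$ and the vector fields $b,V$ are $C^\infty$ on $\bar D$, and for some $\alpha,\nu>0$,

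$$a=\sigma\sigma^*\ge\alpha\,\mathrm{Id}\quad\text{on }\bar D,\tag{1.1}$$

$$V\cdot\mathbf n\ge\nu\quad\text{on }\partial D.\tag{1.2}$$

These data define a reflected diffusion in $\bar D$,

$$dX_t=\sigma(X_t)\,dW_t+b(X_t)\,dt+V(X_t)\,dL_t,\tag{1.3}$$

where $L$ increases only when $X$ is on $\partial D$. It has a unique invariant probability $\pi$, whose density $p_{inv}$ is smooth and positive on $\bar D$ (Cattiaux (1992)). With $\mathcal L=\frac12\sum_{j,k}a_{jk}\partial^2_{jk}+b\cdot\nabla$, Itô's formula and invariance give

$$\pi(\mathcal Lu)=0\quad\text{if }u\in C^\infty(\bar D)\text{ and }V\cdot\nabla u=0\text{ on }\partial D.\tag{1.4}$$

Let $K\in C_c^\infty(\mathbb R^d)$ have integral $1$ and vanishing moments of orders $1,\dots,m-1$. It may change sign. From the symmetrized Euler scheme $X^h$ of Bossy, Gobet and Talay (2004), recalled in Section 2, one forms the estimator

$$\hat p^{n,h}(y)=\frac1{nb_n^d}\sum_{i=1}^nK\Big(\frac{y-X^h_{ih}}{b_n}\Big).\tag{1.5}$$

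The main result of Cattiaux, León and Prieur (2017), their Theorem 4.4, is that for small $h$,

$$\mathbb E_x|\hat p^{n,h}(y)-p_{inv}(y)|^2\le C\max\Big(\frac1{nb_n^{2d}(1-e^{-\omega'h})},\ b_n^{2m},\ \Delta\Big),\tag{1.6}$$

with either of the choices

$$\Delta=\frac{h^{2\gamma}}{b_n^{2(d+5)}},\qquad\Delta=\big(1+d(y,\partial D)^{-1}\big)^{c(d)}\,\frac{h^{2\gamma'}}{b_n^{2d}}.\tag{1.7}$$

Here $\gamma=\omega/(\omega+2\kappa)$, and their argument provides an exponent $\gamma'\le\frac12\,\omega/(\omega+4\kappa'/d^2(y,\partial D))$. The positive constants $\omega,\omega'$ are mixing rates, and $\kappa,\kappa'$ are growth rates of finite time errors.

Their bound $b_n^{2m}$ on the squared smoothing bias tacitly uses the condition

$$y-b_n\operatorname{supp}K\subset\bar D,\tag{1.8}$$

which holds at each $y\in D$ once $b_n$ is small. Without some such condition (1.6) is false near $\partial D$; see Remark 4.4.

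We shall prove that, for every $\varepsilon\in(0,1)$, under (1.8) and for $h,b_n\le1$,

$$\mathbb E_x|\hat p^{n,h}(y)-p_{inv}(y)|^2\le C_\varepsilon\Big(\frac1{nh\,b_n^{2d}}+b_n^{2m}+\frac{h^2}{b_n^{2d}\,(b_n\vee\sqrt h)^{2+2\varepsilon}}\Big).\tag{1.9}$$

This gives (1.6) with both choices in (1.7), whatever the values of $\omega,\omega',\kappa,\kappa'$. It allows $\gamma=1$ and any $\gamma'<1/2$, and it removes the factor involving $d(y,\partial D)$.

The original proof starts from the weak error theorem of Bossy et al. (2004) and from Malliavin calculus estimates for transition densities. It then establishes a localized error bound for bounded test functions and a Doeblin condition uniform in $h$, and applies the perturbation theorem of Shardlow and Stuart (2000). None of these is used here. Apart from the facts on $\pi$ recalled above, we quote only classical results on elliptic equations and Sobolev spaces.

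The use of the Poisson equation and a martingale to control numerical time averages is taken from Mattingly, Stuart and Tretyakov (2010). The closest work is Leimkuhler, Sharma and Tretyakov (2023), who combine that method with a count of the boundary steps. They obtain order one for smooth observables of a symmetrized scheme with bounded increments. A bound through uniform norms of derivatives, however, costs extra negative powers of $b_n$, which the second choice in (1.7) does not allow.

Our remedy is to charge the leading error of one step to the possible crossing of a hypersurface, either $\partial D$ or a coordinate hyperplane. A single occupation estimate then controls the boundary error, the interior error and the small bandwidths. That estimate is a discrete form of the usual Tanaka argument. Compare Leobacher and Szölgyenyi (2018), and the concentration inequalities of Stein's method in Chen, Goldstein and Shao (2011). The hyperplanes come from the orthant representation behind the Koksma–Hlawka inequality, and the cancellation due to symmetrization is that of Bossy et al. (2004).

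Section 2 deals with one step of the scheme and Section 3 with long time averages. The error bounds are deduced in Section 4.

Throughout, $0<h\le1$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $D,\sigma,b,V$, the parameter $R$ of the scheme and, where these occur, $p,K,m,\varepsilon$.

## 2. One step of the symmetrized Euler scheme

The scheme $(X^h_{ih})_{i\ge0}$ is a Markov chain in $\bar D$. From $x\in\bar D$, put

$$\xi=b(x)h+\sigma(x)W_h,\qquad Y=x+\xi.$$

The next position $X'$ is defined as follows.

1. If $Y\in\bar D$, then $X'=Y$.
2. If $d(Y,D)>R$, then $X'=x$.
3. If $0<d(Y,D)\le R$, write $Y=z-\ell V(z)$ with $z\in\partial D$ and $0<\ell\le C\,d(Y,D)$. Then $X'=z+\ell V(z)$.

As always for this scheme, $R>0$ is fixed so small that the third rule is well defined and gives a point of $\bar D$. This is possible because, by (1.2) and the inverse function theorem, $(z,\ell)$ are smooth coordinates near $\partial D$ (see the appendix of Gobet (2001)).

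Since $d(Y,D)\le|\xi|$, we have $|\xi|>R$ in case 2 and $\ell\le C|\xi|$ in case 3. Moreover,

$$|X'-x|\le C|\xi|,\qquad\mathbb E|\xi|^k\le Ch^{k/2}\quad(1\le k\le5).\tag{2.1}$$

Fix $\rho\in C_c^\infty(\mathbb R^d)$ which is positive in $D$, equals a constant multiple of the signed distance to $\partial D$ near $\partial D$, and satisfies $|\nabla\rho|\le1$. By (1.2), $V\cdot\nabla\rho\ge c$ on $\partial D$. For some $c_0>0$ it follows that

$$\rho(X')-\rho(Y)\ge c_0|X'-Y|-C|\xi|^2.\tag{2.2}$$

Indeed, in case 3 the left side is $2\ell\,V(z)\cdot\nabla\rho(z)+O(\ell^2)$, and $|X'-Y|=2\ell|V(z)|$. In case 2 use $|X'-Y|=|\xi|\le|\xi|^2/R$. Case 1 is trivial.

Closeness to a hypersurface will be measured by the weight

$$\theta(s)=\frac{\sqrt h}{h+s^2},\qquad s\in\mathbb R.$$

From (2.1) and $\mathbf 1_{|\xi|\ge|s|}\le(h+|\xi|^2)/(h+s^2)$ we get

$$\mathbb E\big[|\xi|^3\,\mathbf 1_{|\xi|\ge|s|}\big]\le Ch^2\theta(s).\tag{2.3}$$

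We can now compare $\mathcal L$ with the discrete generator $\mathcal L^hv(x)=h^{-1}\,\mathbb E[v(X')-v(x)]$.

**Proposition 2.4.** *Let $u\in C_c^\infty(\mathbb R^d)$ satisfy $V\cdot\nabla u=0$ on $\partial D$, and put $N=\|u\|_{W^{d+3,1}(\mathbb R^d)}$. For all $x\in\bar D$,*

$$|\mathcal L^hu(x)-\mathcal Lu(x)|\le Ch\Big(N+N\,\theta(\rho(x))+\sum_{j=1}^d\int_{\mathbb R^d}\theta(x_j-w_j)\,|\nabla^{d+3}u(w)|\,dw\Big).$$

*Proof.* Every $g\in C_c^\infty(\mathbb R^d)$ is an integral over an orthant:

$$g(x)=\int_{\{w_1\le x_1,\dots,w_d\le x_d\}}\partial_1\cdots\partial_d\,g(w)\,dw.\tag{2.5}$$

In particular $\|u\|_{C^3}\le CN$. Let $Q$ be the Taylor polynomial of degree three of $u$ at $x$, and write

$$u(X')-u(x)=[Q(Y)-u(x)]+[u(Y)-Q(Y)]+[u(X')-u(Y)].$$

For the first term, $\mathbb E\xi=hb(x)$, $\mathbb E\xi\xi^*=ha(x)+O(h^2)$, and $\mathbb E\xi_i\xi_j\xi_k=O(h^2)$ by the symmetry of $W_h$. Hence

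$$\mathbb E[Q(Y)-u(x)]=h\mathcal Lu(x)+O(h^2N).$$

The second term is at most $C|\xi|^3\sup_{|x'-x|\le|\xi|}|\nabla^3u(x')-\nabla^3u(x)|$ in absolute value. If $w$ belongs to exactly one of the orthants with vertices $x$ and $x'$, then $|x_j-w_j|\le|x'-x|$ for some $j$. So (2.5), applied to the third derivatives of $u$, gives

$$|u(Y)-Q(Y)|\le C\sum_{j=1}^d\int|\xi|^3\,\mathbf 1_{|\xi|\ge|x_j-w_j|}\,|\nabla^{d+3}u(w)|\,dw.$$

The third term vanishes unless $Y\notin\bar D$, which forces $|\xi|\ge d(x,\partial D)\ge\rho(x)\ge0$. In case 3 it equals

$$u(z+\ell V(z))-u(z-\ell V(z))=2\ell\,V(z)\cdot\nabla u(z)+O(N\ell^3)=O(N|\xi|^3).$$

In case 2 its absolute value is at most $2\|u\|_\infty\le CN|\xi|^3/R^3$. Thus

$$|u(X')-u(Y)|\le CN|\xi|^3\,\mathbf 1_{|\xi|\ge\rho(x)}.$$

Take expectations, use (2.3), and divide by $h$. $\square$

## 3. Long time behaviour

### 3.1. The Poisson equation of the reflected diffusion

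We use three classical facts, valid under the assumptions of Section 1. Here $k\ge0$ is an integer and $1<p<\infty$.

* The operator $I-\mathcal L$ is an isomorphism from $E^{k,p}=\{u\in W^{k+2,p}(D):V\cdot\nabla u=0\text{ on }\partial D\}$ onto $W^{k,p}(D)$. See Agmon, Douglis and Nirenberg (1959) and Grisvard (1985), Sections 2.4 and 2.5.
* If $u\in C^2(\bar D)$, $\mathcal Lu=0$ in $D$ and $V\cdot\nabla u=0$ on $\partial D$, then $u$ is constant. This is Hopf's maximum principle; see Gilbarg and Trudinger (2001), Section 3.2.
* There is one linear extension operator which is bounded from $W^{k,p}(D)$ to $W^{k,p}(\mathbb R^d)$ for all $k,p$. See Stein (1970), Chapter VI.

**Proposition 3.1.** *For $f\in C^\infty(\bar D)$ there is $u\in C_c^\infty(\mathbb R^d)$ such that $\mathcal Lu=f-\pi(f)$ on $\bar D$, $V\cdot\nabla u=0$ on $\partial D$, and, for each $1<p<\infty$,*

$$\|\nabla u\|_\infty\le C\|f\|_\infty,\qquad\|u\|_{W^{d+3,1}(\mathbb R^d)}\le C\|f\|_{W^{d+1,p}(D)}.$$

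*Proof.* The map $Tu=\mathcal Lu+\pi(u)$ from $E^{k,p}$ to $W^{k,p}(D)$ is a compact perturbation of $\mathcal L-I$, so it is Fredholm of index zero. If $Tu=f$ is smooth, then iterating the first fact in $(I-\mathcal L)u=u+\pi(u)-f$ shows that $u\in C^\infty(\bar D)$. By (1.4), $\pi(u)=\pi(f)$, so $\mathcal Lu=f-\pi(f)$. For $f=0$, the second fact now gives $u=0$.

Hence $T$ is an isomorphism. For smooth $f$, the function $u=T^{-1}f$ is smooth, does not depend on $(k,p)$, and satisfies $\|u\|_{W^{k+2,p}}\le C_{k,p}\|f\|_{W^{k,p}}$.

Extend $u$ and multiply it by a fixed cutoff equal to $1$ near $\bar D$. The first bound follows from $(k,p)=(0,2d)$ and Sobolev's embedding. The second follows from $k=d+1$ and Hölder's inequality. $\square$

### 3.2. Time averages along the scheme

Write $S_ng=\frac1n\sum_{i=1}^ng(X^h_{ih})$, and let $\|\cdot\|_2$ be the norm of $L^2(\mathbb P_x)$. All bounds below are uniform in the starting point.

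**Lemma 3.2.** *If $v$ is Lipschitz and $nh\ge1$, then $\|S_n\mathcal L^hv\|_2\le C\operatorname{Lip}(v)/\sqrt{nh}$.*

*Proof.* The variables $M_i=v(X^h_{(i+1)h})-v(X^h_{ih})-h\mathcal L^hv(X^h_{ih})$ are martingale differences, and $\mathbb E_xM_i^2\le Ch\operatorname{Lip}(v)^2$ by (2.1). Therefore

$$nh\,S_n\mathcal L^hv=v(X^h_{(n+1)h})-v(X^h_h)-\sum_{i=1}^nM_i$$

has norm at most $\operatorname{Lip}(v)\,(\operatorname{diam}D+C\sqrt{nh})$. $\square$

The next result implies that the chain spends a fraction $O(\sqrt h)$ of its time within distance $\sqrt h$ of the boundary, or of any given coordinate hyperplane.

**Proposition 3.3.** *Let $\psi=\rho$, or let $\psi(x)=x_j-t$ with $1\le j\le d$ and $t\in\mathbb R$. If $nh\ge1$, then*

$$\|S_n(\theta\circ\psi)\|_2\le C,$$

*with $C$ independent of $j$ and $t$.*

*Proof.* Since $\theta\ge0$, by Lemma 3.2 it suffices to find $v$ with

$$\operatorname{Lip}(v)\le C,\qquad\mathcal L^hv\ge c\,\theta\circ\psi-C\quad\text{on }\bar D.\tag{3.4}$$

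We only use that $|\nabla\psi|\le1$ and $|\nabla^2\psi|\le C$ on $\mathbb R^d$, and that $\psi^2+|\nabla\psi|^2\ge c$ on $\bar D$.

Let $\Phi$ be a primitive of $s\mapsto\arctan(s/\sqrt h)$, so that $|\Phi'|\le2$ and $\Phi''=\theta$. Put

$$v=\Phi\circ\psi+\frac2{c_0}\,\rho.$$

Then $\operatorname{Lip}(v)\le C$. As $\Phi\circ\psi$ is $2$-Lipschitz, (2.2) gives $v(X')\ge v(Y)-C|\xi|^2$.

Fix $x\in\bar D$, and set $s=\psi(x)$ and $A=\nabla\psi(x)\cdot\sigma(x)W_h$. By Taylor's formula, $\psi(Y)=s+A+O(h+|\xi|^2)$ and $\mathbb E\rho(Y)=\rho(x)+O(h)$. Consequently

$$h\mathcal L^hv(x)\ge\mathbb E[\Phi(s+A)-\Phi(s)]-Ch.$$

The function $\Phi$ is convex, and $\theta(s+r)\ge\theta(s)/3$ for $|r|\le\sqrt h$. Hence

$$\Phi(s+A)-\Phi(s)\ge\Phi'(s)A+\tfrac16\,\theta(s)\,A^2\,\mathbf 1_{|A|\le\sqrt h}.$$

The variable $A$ has the law of $\tau\sqrt h\,G$, where $G$ is standard normal and $\alpha|\nabla\psi(x)|^2\le\tau^2\le C$. So $\mathbb EA=0$ and

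$$\mathbb E\big[A^2\mathbf 1_{|A|\le\sqrt h}\big]=h\tau^2\,\mathbb E\big[G^2\mathbf 1_{\tau|G|\le1}\big]\ge ch|\nabla\psi(x)|^2.$$

We obtain $\mathcal L^hv(x)\ge c\,\theta(s)|\nabla\psi(x)|^2-C$. Since $|\nabla\psi(x)|^2\ge c-s^2$ and $s^2\theta(s)\le1$, this proves (3.4). $\square$

## 4. Error bounds for the estimators

### 4.1. Observables

**Theorem 4.1.** *Let $1<p<\infty$. For all $f\in C^\infty(\bar D)$, $n\ge1$, $0<h\le1$ and every starting point in $\bar D$,*

$$\|S_nf-\pi(f)\|_2\le C\Big(\frac{\|f\|_\infty}{\sqrt{nh}}+h\,\|f\|_{W^{d+1,p}(D)}\Big).$$

*Proof.* If $nh<1$, the trivial bound $2\|f\|_\infty$ suffices. Otherwise take $u$ from Proposition 3.1, so that

$$S_nf-\pi(f)=S_n\mathcal L^hu+S_n(\mathcal Lu-\mathcal L^hu).$$

By Lemma 3.2 the first term has norm at most $C\|f\|_\infty/\sqrt{nh}$. By Proposition 2.4, Minkowski's integral inequality and Proposition 3.3, the second has norm at most $Ch\|u\|_{W^{d+3,1}}\le Ch\|f\|_{W^{d+1,p}}$. $\square$

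### 4.2. The invariant density

Define the smoothed density

$$p_{b_n}(y)=\frac1{b_n^d}\int K\Big(\frac{y-z}{b_n}\Big)\,\pi(dz).$$

**Theorem 4.2.** *Let the diffusion and the kernel be as in Section 1, and let $0<\varepsilon<1$. There is $C$ such that, for all $n\ge1$, $h,b_n\in(0,1]$ and $x,y\in\bar D$,*

$$\mathbb E_x|\hat p^{n,h}(y)-p_{b_n}(y)|^2\le\frac C{b_n^{2d}}\Big(\frac1{nh}+\frac{h^2}{(b_n\vee\sqrt h)^{2+2\varepsilon}}\Big).\tag{4.3}$$

*If (1.8) also holds, then so does (1.9).*

*In particular, let $\omega'>0$, $0<\gamma\le1$ and $0<\gamma'<\frac12$. There is $C'$, independent of $n,h,b_n,x,y$, such that for every $b_n>0$ satisfying (1.8),*

$$\mathbb E_x|\hat p^{n,h}(y)-p_{inv}(y)|^2\le C'\max\Big(\frac1{nb_n^{2d}(1-e^{-\omega'h})},\ b_n^{2m},\ \min\Big\{\frac{h^{2\gamma}}{b_n^{2(d+5)}},\frac{h^{2\gamma'}}{b_n^{2d}}\Big\}\Big).$$

*Proof.* Put $f(z)=K((y-z)/b_n)$. Then $\|f\|_\infty\le C$ and

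$$\hat p^{n,h}(y)-p_{b_n}(y)=b_n^{-d}\,(S_nf-\pi(f)).$$

So (4.3) is trivial for $nh<1$, and we may assume $nh\ge1$ in proving it.

If $b_n\ge\sqrt h$, apply Theorem 4.1 with $p=d/(d-\varepsilon)$. By scaling,

$$\|f\|_{W^{d+1,p}}\le Cb_n^{d/p-d-1}=Cb_n^{-1-\varepsilon},$$

and (4.3) follows.

If $b_n<\sqrt h$, then $f$ vanishes outside a slab $|z_1-y_1|\le C\sqrt h$, so $|f(z)|\le C\sqrt h\,\theta(z_1-y_1)$. Proposition 3.3 gives $\|S_nf\|_2\le C\sqrt h$. Also $|\pi(f)|\le Cb_n^d\le C\sqrt h$. As $h\le h^{1-\varepsilon}$, (4.3) follows again.

Now assume (1.8), and extend $p_{inv}$ to a function in $C_c^\infty(\mathbb R^d)$. Taylor's formula and the moment conditions on $K$ give

$$p_{b_n}(y)=\int K(w)\,p_{inv}(y-b_nw)\,dw=p_{inv}(y)+O(b_n^m).$$

Together with (4.3), this proves (1.9).

For the last assertion, take $\varepsilon=1-2\gamma'$. If $b_n\le1$, use (1.9), the inequality $1-e^{-\omega'h}\le\omega'h$, and

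$$\frac{h^2}{(b_n\vee\sqrt h)^{2+2\varepsilon}}\le\min\big\{h^2b_n^{-4},\,h^{1-\varepsilon}\big\}\le\min\big\{h^{2\gamma}b_n^{-10},\,h^{2\gamma'}\big\}.$$

If $b_n>1$, then $|\hat p^{n,h}|\le\|K\|_\infty$, so the quadratic error is at most $C\le Cb_n^{2m}$. $\square$

The exponent $\gamma'$ in (1.7) depends on $y$, but it never exceeds

$$\frac12\,\frac{\omega}{\omega+4\kappa'/(\operatorname{diam}D)^2}<\frac12.$$

Applying Theorem 4.2 with this value gives both forms of (1.6) under (1.8), with a constant independent of $y$.

**Remark 4.4.** Condition (1.8) cannot simply be deleted. Suppose that either form of (1.6) held for all $y\in D$ with one constant. Fix the bandwidth $b_n=\beta\le1$, let $n\to\infty$, and then let $h\to0$. By (4.3) we would get

$$|p_\beta(y)-p_{inv}(y)|\le C\beta^m\tag{4.5}$$

on $D$, and hence on $\bar D$ by continuity. But for even $K$ and $y\in\partial D$, we have $p_\beta(y)\to\frac12p_{inv}(y)\ne p_{inv}(y)$ as $\beta\to0$.

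Conversely, (4.3) yields (1.6) wherever the deterministic inequality (4.5) holds. Our argument therefore covers every point and bandwidth for which (1.6) is valid for all $n$ and all small $h$.

Finally, at a fixed $y\in D$, condition (1.8) can be dropped if the constant may depend on $y$. Indeed, when (1.8) fails we have $b_n\ge c\,d(y,\partial D)$, so the bias is at most $C\le C\,(b_n/d(y,\partial D))^m$.

## 5. Conclusions

Both bounds of Cattiaux, León and Prieur come from two inequalities for a single step of the scheme, Proposition 2.4 and (3.4), summed along the path by Lemma 3.2. The proof needs neither the transition densities of the scheme, nor its mixing, nor the existence of its invariant measure. The loss $\varepsilon$ arises only because the elliptic estimate is used in $L^p$ with $p>1$, whereas Proposition 2.4 involves an $L^1$ norm. We do not claim that the powers of $b_n$ in (1.9) are optimal.
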